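# Optimal Variance Reduction without Prediction in Online Controlled Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether variance reduction in a randomized experiment requires predicting the outcomes from the covariates. For count and ratio metrics with four possible values, we construct a confidence interval that is asymptotically valid uniformly over all distributions on the sample space. It attains the semiparametric efficiency bound on a family of distributions that changes with the sample size $n$, and there the bound lies below the difference-in-means variance by an arbitrarily large constant factor. Yet at a typical member of the family, no predictor trained on $o(n^{3/2}/\sqrt{\log n})$ units gives any asymptotic gain in the regression adjustment of Jin and Ba. Our interval pretests a stability assumption, which for ratio metrics is the stable denominator assumption.

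The exponent $3/2$ is sharp. For bounded metrics with boundedly many values and any finite covariate space, every uniformly valid interval is matched at every distribution by regression adjustment with a predictor trained on $N\gg n^{3/2}$ auxiliary units. If the number of outcome values is unrestricted, the separation can be made to hold against any prescribed training size.

## 1 Introduction

Online controlled experiments use pre-treatment covariates to shorten confidence intervals. The standard methods fit a predictor of the outcome and subtract it (Deng et al., 2013; Guo et al., 2021). Jin and Ba (2021) showed that a cross-fitted version of this approach is semiparametrically efficient for count and ratio metrics whenever the predictors are consistent. They asked what is optimal when consistency fails.

They also proposed a second source of variance reduction for ratio metrics. Under the *stable denominator assumption* (SDA), treatment does not change the denominator, which can then serve as a covariate. Their simulations show that coverage can fall to zero if the SDA is wrong, and they recommend testing it first. An ordinary two-sample test cannot reliably detect effects of order $n^{-1/2}$, however, and such effects already distort coverage. If instead the denominator is accurately predicted from the covariates, its noise can be removed without the SDA. It may therefore seem that a uniformly valid method can remove only the variance that a learner can predict.

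This leads to our question: *can a uniformly valid confidence interval remove variance that no learner can predict, and if so, how much more data does the learner need to catch up?* We give three results, in a model whose finite sample space may grow with $n$.

1. For metrics with four values, a pretest interval can be uniformly valid and efficient on a family where $o(n^{3/2}/\sqrt{\log n})$ training units are useless (Theorem 4.1). In one example it removes over 99% of the variance, while regression adjustment asymptotically removes none.
2. For bounded metrics with values in a finite set $\mathcal W$, a learner with $N\gg n^{3/2}\log(2|\mathcal W|)$ units catches up with any uniformly valid interval (Theorem 4.2).
3. Without a restriction on $|\mathcal W|$, no function of $n$ can replace $n^{3/2}$ (Theorem 5.1).

These results are compatible with those of Jin and Ba, who fix the distribution and assume consistency. Our examples are designed to locate the limits of regression adjustment, and they contain an outcome component that is an exact function of the covariates. We do not propose them as models of real traffic.

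Section 2 gives the setting and reviews earlier work, and Section 3 develops the pretest interval. Sections 4 and 5 treat discrete metrics and metrics of unrestricted precision. Section 6 concludes, and the appendices contain the proofs.

## 2 Problem setting and related work

### 2.1 Count and ratio metrics

Fix $p\in(0,1)$, $\alpha\in(0,1/2)$ and $B\ge1$, and put $p_*=\min(p,1-p)$. A unit has a covariate $X$ in a finite set $\mathcal X$. Its potential outcomes $W(w)=(Y(w),Z(w))$, $w\in\{0,1\}$, lie in a finite set $\mathcal W\subset[0,B]\times[1,B]$. Both sets may depend on $n$. The model $\mathcal M_n$ contains all distributions $P$ of $(X,W(0),W(1))$.

Treatment $T\sim\mathrm{Bernoulli}(p)$ is independent of these variables. We observe $n$ independent copies of $O=(X,T,W)$, where $W=W(T)$. We also write $P$ for the law of $O$, and $Pf$ for the mean of $f(O)$. The estimand is

$$\delta(P)=r_1-r_0,\qquad r_w=\mathbb E[Y(w)]/\zeta_w,\qquad \zeta_w=\mathbb E[Z(w)].$$

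Count metrics are the case $Z\equiv1$. The SDA (Deng et al., 2017) states that $Z(0)=Z(1)$.

**Regression adjustment.** A *predictor* is a pair $\mu=(\mu_0,\mu_1)$ of maps $\mathcal X\to\mathbb R^2$. The true one is $\mu^*_w(x)=\mathbb E[W(w)\mid X=x]$. Put $\Gamma_w(y,z)=(y-r_wz)/\zeta_w$ and $f_\mu=(1-p)\Gamma_1(\mu_1)+p\Gamma_0(\mu_0)$, and define the mean-zero function

$$\phi_\mu(O)=\frac Tp\Gamma_1(W)-\frac{1-T}{1-p}\Gamma_0(W)-\frac{T-p}{p(1-p)}f_\mu(X).\tag{1}$$

Jin and Ba (2021, Section 4) show that $V^*(P)=P\phi_{\mu^*}^2$ is the efficiency bound for $\delta$. When their fitted functions converge to $\mu$, their estimator has influence function (1) with $f_\mu$ centered. Since $\mathbb E[\phi_{\mu^*}\mid X,T]$ depends only on $X$, its variance is

$$V(P,\mu)=V^*(P)+\frac{\operatorname{Var}\{f_\mu(X)-f_{\mu^*}(X)\}}{p(1-p)}\ \le\ P\phi_\mu^2.\tag{2}$$

The difference in means (DiM) has variance $V(P,0)$.

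A *learner* is a possibly randomized map from $N$ independent observations of $P$ to a predictor $\hat\mu$. We measure it by $V(P,\hat\mu)$ and place no limit on its computation. When $N\ge n$, this includes the fit on any fold of the experiment.

**Honest intervals.** An interval $[\underline\delta_n,\overline\delta_n]$ is *honest* if

$$\sup_{P\in\mathcal M_n}P\{\underline\delta_n>\delta(P)\}\le\alpha+o(1),\qquad \sup_{P\in\mathcal M_n}P\{\overline\delta_n<\delta(P)\}\le\alpha+o(1).$$

**Definition 2.1.** Let $\Lambda>1$ and $N=N_n$. An interval and a sequence of finite families $\mathcal P_n\subset\mathcal M_n$ form an *$(N,\Lambda)$-separation* if the following hold for some constant $v^*>0$.

* **(a)** The interval is honest over all of $\mathcal M_n$.
* **(b)** It has the form $\hat\delta\pm z_{1-\alpha}\hat\sigma/\sqrt n$, and along every sequence $P_n\in\mathcal P_n$,
$$\sqrt n\{\hat\delta-\delta(P_n)\}\xrightarrow{d}\mathcal N(0,v^*),\quad \hat\sigma^2\xrightarrow{P}v^*,\quad V^*(P_n)\to v^*,\quad V(P_n,0)\to\Lambda v^*.$$
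* **(c)** If $P$ is uniform on $\mathcal P_n$, then $\Pr\{V(P,\hat\mu)\le\Lambda v^*-\epsilon\}\to0$ for every $\epsilon>0$ and every sequence of learners with $N$ observations.

Condition (a) rules out simply reporting a value of $\delta$ that is known to be correct on $\mathcal P_n$.

### 2.2 Related work

Regression adjustment rests on the augmented estimator of Robins et al. (1994) and the bound of Hahn (1998). Wager et al. (2016) related its precision to prediction risk, and Najmi and Keselman (2026) give formulas like (2) for general smooth metrics. Robins and Ritov (1997) and Mou et al. (2022) showed that the efficiency bound can be unattainable in the worst case over rich classes of regression functions. We compare inference with prediction on arbitrary families, including families on which only prediction is hard.

Lin and Crespo (2024) adjust for in-experiment variables selected by two-sample tests. Pretest intervals typically lack uniform validity (Leeb and Pötscher, 2005). Ours have it because they rely on stability only after excluding violations of order $n^{-1/2}$.

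Closest in spirit is the work of Lee and Barber (2021). They use repeated covariate values to validate a supplied regression function when the support has size $o(n^2)$, and their length guarantee depends on the accuracy of that function. Kong and Valiant (2018) estimate explainable variance from samples too small for learning. Dughmi and Pour (2026) use uniformity testing to certify a learner's error. We know of no earlier polynomial separation between honest treatment effect inference and prediction.

We borrow several tools:

* The graph in Section 4 is a sparse version of the two-source extractors of Chor and Goldreich (1988). We combine it with collision tests (Goldreich and Ron, 2000).
* The entropy argument for Theorem 4.2 adapts the pinning method (Montanari, 2008; Raghavendra and Tan, 2012). Its use of synthetic observations resembles sample amplification (Axelrod et al., 2020).
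* The check in Section 5 is the CHSH relation (Clauser et al., 1969), used as in two-prover bit commitment (Ben-Or et al., 1988; Crépeau et al., 2011).

## 3 Variance reduction by auditing stability

If a component of the outcome is unaffected by treatment, its imbalance between the arms is noise. We can remove that noise without predicting the component, provided that the data establish its stability.

### 3.1 Estimation procedure

Fix an integer $c\ge2$ and $d\in\{0,1\}$, and let $B=c+2$. In both constructions the outcomes have the form

$$Y=\xi+cS+e,\qquad Z=1+dS,\qquad \xi,S\in\{0,1\},\tag{3}$$

where $e$ ranges over a finite subset of $[0,1/n]$. For $n\ge2$, the triple $(\xi,S,e)$ can be read from $Y$. The choice $d=0$ gives a count metric and $d=1$ gives a ratio metric.

Put $\Delta(P)=P\{S(0)\ne S(1)\}$. When $d=1$, the SDA is exactly the statement $\Delta(P)=0$. With subscripts denoting arm averages, we choose between

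$$\hat\delta_{\rm DiM}=\bar Y_1/\bar Z_1-\bar Y_0/\bar Z_0\qquad\text{and}\qquad\hat\delta_{\rm pool}=(\bar\xi_1-\bar\xi_0)/\bar Z.$$

For $d=1$ and $e\equiv0$, the second is Jin and Ba's SDA estimator with both regression functions equal to $c(z-1)$.

The influence function of $\hat\delta_{\rm DiM}$ is $\phi_0$, that is, (1) with $\mu=0$. Let $a_w=\mathbb E[\xi(w)]$ and $\delta'=(a_1-a_0)/\mathbb EZ$, where $Z=Z(T)$. As an estimator of $\delta'$, $\hat\delta_{\rm pool}$ has influence function

$$\frac1{\mathbb EZ}\Big\{\frac Tp(\xi-a_1)-\frac{1-T}{1-p}(\xi-a_0)-\delta'(Z-\mathbb EZ)\Big\}.\tag{4}$$

An *audit* is a function of the first $n_0=o(n)$ observations that returns "pass" or "fail".

> **Algorithm 1: Audited variance reduction**
>
> 1. Input: the data, an audit, and a tolerance $\gamma=o(n^{-1/2})$.
> 2. Run the audit on the first $n_0$ units.
> 3. On the other $n'=n-n_0$ units, compute $\hat\delta=\hat\delta_{\rm pool}$ if the audit passes, and $\hat\delta=\hat\delta_{\rm DiM}$ otherwise.
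> 4. On the same units, compute the mean square $\hat s^2$ of the corresponding influence function, with population means replaced by sample means.
> 5. Put $\kappa_n=n^{-1/4}+\sqrt n\,\gamma$ and $\hat\sigma^2=(n/n')(\hat s^2+\kappa_n)$.
> 6. Return $\hat\delta\pm z_{1-\alpha}\hat\sigma/\sqrt n$, or $\mathbb R$ if an arm is empty.

### 3.2 Asymptotic inference

Validity requires only that the audit reject every appreciable violation.

**Assumption 3.1 (Soundness).** $\sup\{P(\text{pass}):P\in\mathcal M_n,\ \Delta(P)>\gamma\}\to0$.

**Proposition 3.2.** *Under Assumption 3.1, the interval of Algorithm 1 is honest.*

The audit need not pass at every stable distribution. For a separation, it must pass on some family where $S$ is hard to predict.

**Assumption 3.3 (Hidden stable component).** There are finitely many distinct laws $P_\theta\in\mathcal M_n$. Each $\theta$ specifies a vector $s\in\{0,1\}^M$, where $M\to\infty$, and $s$ is uniform when $\theta$ is uniform. Moreover:

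* **(i)** Under $P_\theta$, the covariate contains an identifier $U$ that is uniform on $[M]$. With probability $1-\eta$, independently of $U$, it consists of $U$ alone, where $\eta=\eta_n\to0$. We have $S(0)=S(1)=s_U$. The variables $\xi(0),\xi(1)$ are fair bits independent of $X$, and each $e(w)$ is a function of $X$.
* **(ii)** $\min_\theta P_\theta(\text{pass})\to1$.
* **(iii)** When $\theta$ is uniform, $N$ observations determine a set $\mathcal U\subset[M]$ with $|\mathcal U|/M\to1$ in probability. Given those observations, $(s_u)_{u\in\mathcal U}$ are independent fair bits.

**Proposition 3.4.** *Suppose Assumptions 3.1 and 3.3 hold, and let $\bar s=M^{-1}\sum_us_u$. Then Algorithm 1 and $\mathcal P_n=\{P_\theta:|\bar s-\frac12|\le M^{-1/4}\}$ form an $(N,\Lambda)$-separation, with*

$$v^*=\frac1{(2+d)^2p(1-p)},\qquad\Lambda=1+\Big(\frac{2c-d}{2+d}\Big)^2.\tag{5}$$

Both propositions are proved in Appendix A. The proof of (c) allows $f_{\hat\mu}$ to be any linear combination of the four fitted functions, even with oracle coefficients. A linear recalibration of the predictions therefore does not help.

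## 4 Variance reduction without prediction: discrete metrics

A bias of order $n^{-1/2}$ requires treatment to change $S$ for about $\sqrt n$ sampled units. A random spot check of slightly more than an $n^{-1/2}$ fraction of the units would find one of them. An experiment thus needs to reveal only about that fraction of the vector $s$. A learner would need about $\sqrt n$ such experiments, or $n^{3/2}$ units.

The difficulty is that the unknown distribution decides which units get checked, and it may place all violations on unchecked units. The audit has to rule this out from the data.

### 4.1 Construction

Let $N=o(n^{3/2}/\sqrt{\log n})$. Choose $K\to\infty$ with $K\le\log n$ and $K^5N\sqrt{\log n}/n^{3/2}\to0$. Set

$$m=\lfloor n/K\rfloor,\quad n_0=2m,\quad\gamma=\frac1{K\sqrt n},\quad\eta=\gamma\sqrt{\log n},\quad\rho=\frac{K^6}n,$$

$$M=n^3,\quad H=\lceil n\log n\rceil,\quad a=\lceil n/K^5\rceil,\quad b=\lceil n\log n/K^5\rceil.$$

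By Lemma E.1, for large $n$ there is a bipartite graph on $[M]\times[H]$, with adjacency written $u\sim h$, such that

$$\frac\rho2\le\sum_{u\sim h}\nu_u\nu'_h\le2\rho\tag{6}$$

for all probability vectors $\nu$ on $[M]$ and $\nu'$ on $[H]$ with $\max\nu\le1/a$ and $\max\nu'\le1/b$. Fix such a graph.

**Sample space.** Take $e\equiv0$, so that $|\mathcal W|=4$. A covariate is either an identifier $u\in[M]$ or a triple $(u,h,\ell)$. In the second case we call the unit a *witness*. It has a label $h\in[H]$ and a list $\ell$ that assigns a bit $\ell(u')$ to each $u'\sim h$. The list can be viewed as a pre-treatment record about other accounts.

**Family.** For $\theta=s\in\{0,1\}^M$, draw $U$ uniformly. Independently, with probability $\eta$, make the unit a witness with a uniform label and the truthful list $\ell(u')=s_{u'}$. Set $S(0)=S(1)=s_U$, and let $\xi(0),\xi(1)$ be independent fair bits. Other distributions in $\mathcal M_n$ may have arbitrary identifiers, labels and lists.

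**Audit.** Pass if the first $2m$ units satisfy three conditions:

1. Their identifiers are distinct.
2. At least $m\eta$ of them are witnesses, and the witness labels are distinct.
3. There is no *conflict*, meaning a unit $i$ and a witness $j$ with $U_i\sim h_j$ and $\ell_j(U_i)\ne S_i$.

**Theorem 4.1 (Separation).** *Fix $p\in(0,1)$, an integer $c\ge2$ and $d\in\{0,1\}$, and let $N=o(n^{3/2}/\sqrt{\log n})$. The construction above satisfies Assumptions 3.1 and 3.3. It therefore gives an $(N,\Lambda)$-separation with four outcome values and $\Lambda$ as in (5).*

The proof is in Appendix B. With $c=10$ and $d=0$, the metric takes values in $\{0,1,10,11\}$ and $\Lambda=101$. With $d=1$, we obtain a uniformly valid interval based on a pretest of the SDA, and its gain is unbounded in $c$.

### 4.2 Optimality of the exponent

To compare an arbitrary honest interval with regression adjustment, we express its local power as a variance. Fix $t>0$ and let $F(v)=\Phi(t/\sqrt v-z_{1-\alpha})$, which decreases continuously from $F(0)=1$ to $F(\infty)=\alpha$. Define

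$$\beta_n(P)=P\{\underline\delta_n>\delta(P)-t/\sqrt n\},\qquad v_n(P)=F^{-1}\big(\max\{\beta_n(P),\alpha\}\big).$$

We call $v_n(P)$ the *effective variance*. For a Wald interval with a consistently estimated asymptotic variance $v>0$, it converges to $v$.

**Theorem 4.2 (Lower bound for honest intervals).** *Let $\mathcal X$ and $\mathcal W\subset[0,B]\times[1,B]$ be arbitrary finite sets depending on $n$, and suppose that*

$$\frac N{n^{3/2}\log(2|\mathcal W|)}\to\infty.$$

*For every honest interval and every fixed $t>0$, there are randomized learners with $N$ observations and predictions in $[0,B]\times[1,B]$ such that*

$$\sup_{P\in\mathcal M_n}\mathbb E\big[\{V(P,\hat\mu)-v_n(P)\}_+\big]\to0.$$

The learner depends on the interval and on $t$, but not on $P$. We make no claim about its running time.

In Definition 2.1, condition (b) gives $v_n\to v^*$ uniformly on $\mathcal P_n$, so this learner violates (c). For bounded $|\mathcal W|$, no separation therefore exists once $N/n^{3/2}\to\infty$. Thus Theorem 4.1 is optimal up to the factor $\sqrt{\log n}$.

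The proof, in Appendix C, replaces slightly more than $\sqrt n$ outcomes by draws from a posterior predictive distribution. With enough training data, the experiment cannot detect the replacement. Tilting these draws then moves $\delta$ by order $n^{-1/2}$, at a cost in likelihood determined by the predictor's variance.

## 5 Variance reduction without prediction: unrestricted precision

Theorem 4.2 needs some restriction on $|\mathcal W|$. When outcomes carry many digits, the treatment assignment itself can audit stability while revealing nothing about unsampled units.

Let $N\ge1$ be any sequence of integers. Put $M=(nN)^2$ and $\mathcal X=[M]$, so that $X=U$. Let $e$ range over $\{j/(n4^M):0\le j<4^M\}$. Read the $2M$ binary digits of $j$ as two vectors $\mathrm{row},\mathrm{col}\in\{0,1\}^M$, and write $\oplus$ for addition modulo 2.

**Family.** Let $\theta=(s,G)$, with $s\in\{0,1\}^M$ and $G\in\{0,1\}^{M\times M}$. Draw $U$ uniformly, and let $\xi(0),\xi(1)$ be independent fair bits. In arm $w$, the unit has $S=s_U$ and

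$$\mathrm{row}(v)=G(U,v),\qquad\mathrm{col}(u)=G(u,U)\oplus ws_u\qquad(u,v\in[M]).$$

**Audit.** Split the first $n_0=2\lfloor n^{3/4}\rfloor$ units into consecutive pairs $(i,j)$. Pass if every pair satisfies

$$\mathrm{row}_i(U_j)\oplus\mathrm{col}_j(U_i)=T_jS_i.\tag{7}$$

**Theorem 5.1.** *Fix $p\in(0,1)$, an integer $c\ge2$ and $d\in\{0,1\}$. For every $P\in\mathcal M_n$, this audit satisfies*

$$P(\text{pass})\le\{1-p_*^2\Delta(P)\}^{n_0/2}.$$

*With $\gamma=n^{-2/3}$, the construction gives an $(N,\Lambda)$-separation with $\Lambda$ as in (5), however fast the prescribed sequence $N$ grows.*

The proof is in Appendix D. In this family the covariate distribution is known, and the extra digits change each outcome by at most $1/n$.

## 6 Conclusions

Uniformly valid inference can attain the efficiency bound when regression adjustment gains nothing. For bounded metrics with boundedly many values, the training size at which adjustment is guaranteed to catch up is $n^{3/2+o(1)}$. For metrics of unrestricted precision there is no such size. In both examples the gain comes from verifying that a component of the outcome is stable, which can take far less data than predicting it.

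We have not closed the factor $\sqrt{\log n}$ between Theorems 4.1 and 4.2, nor found the optimal dependence on $|\mathcal W|$. It also remains to determine how the threshold changes when the stable component is observed with noise.

## A Proofs of results on audited intervals

### A.1 Proof of Proposition 3.2

Take any sequence $P_n\in\mathcal M_n$. Consider either estimator, with target $\vartheta\in\{\delta,\delta'\}$ and influence function $\psi$. It is a smooth function of averages of bounded variables, and the population denominators are bounded away from zero. Taylor expansion gives

$$\sqrt{n'}(\hat\delta-\vartheta)=\frac1{\sqrt{n'}}\sum_{i>n_0}\psi(O_i)+O_P(n^{-1/2}),\qquad\hat s^2=P_n\psi^2+O_P(n^{-1/2}).\tag{8}$$

Since $\kappa_n\ge n^{-1/4}$,

$$\frac{\sqrt n(\hat\delta-\vartheta)}{\hat\sigma}=\sum_{i>n_0}\frac{\psi(O_i)}{\sqrt{n'(P_n\psi^2+\kappa_n)}}+o_P(1).$$

The summands are independent, centered and $O(n^{-3/8})$, with total variance at most one. By the Lindeberg theorem, every subsequential limit is a centered normal law with variance at most one. Each one-sided error probability for $\vartheta$ is thus at most $\alpha+o(1)$.

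Split the sequence into two parts. Where $\Delta(P_n)>\gamma$, Assumption 3.1 shows that the DiM interval is used with probability tending to one.

Now suppose $\Delta(P_n)\le\gamma$. Then $|\mathbb ES(w)-\mathbb ES|\le\gamma$ for both arms. The map $(x,y)\mapsto(x+cy)/(1+dy)$ is Lipschitz on $[0,1]^2$, so $|\delta-\delta'|=O(\gamma+1/n)$. Consequently

$$\sqrt n\,|\delta-\delta'|/\hat\sigma=O(\sqrt{\kappa_n})\to0.$$

Both intervals then have one-sided errors at most $\alpha+o(1)$ for $\delta$. The audit is independent of both, so the selected interval has the same property. ∎

### A.2 Proof of Proposition 3.4

Part (a) of Definition 2.1 is Proposition 3.2.

Under $P_\theta$, put $\zeta=1+d\bar s$, $r=(\frac12+c\bar s)/\zeta$ and $b_\theta=(c-rd)/\zeta$. Then $\zeta_w=\zeta$, $r_w=r+O(1/n)$, $\delta'=0$ and $\delta=O(1/n)$. Moreover,

$$W(w)-\mu_w^*(X)=(\xi(w)-\tfrac12,\,0),\qquad\Gamma_w(\mu_w^*(X))=b_\theta(s_U-\bar s)+O(1/n).$$

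Both $V^*(P_\theta)$ and the variance of (4) therefore equal $\{4\zeta^2p(1-p)\}^{-1}+o(1)$. Also $f_{\mu^*}(X)=b_\theta(s_U-\bar s)+O(1/n)$.

Uniformly on $\mathcal P_n$, we have $\zeta\to(2+d)/2$ and $c-rd\to(2c-d)/(2+d)$. Hence $V^*\to v^*$ and

$$\frac{b_\theta^2}{4p(1-p)}\to(\Lambda-1)v^*.\tag{9}$$

Part (b) follows from (2), (8), (9) and Assumption 3.3(ii).

For (c), first let $\theta$ be uniform on the whole parameter set. Condition on the training data and the learner's randomness. Let $\mathcal L\subset\mathbb R^{\mathcal U}$ be spanned by the constant vector and the four coordinates of $\hat\mu$, evaluated at the covariates $X=u$, $u\in\mathcal U$.

The vector $\sigma=(s_u-\frac12)_{u\in\mathcal U}$ has independent centered entries. Its projection on $\mathcal L$ thus has expected squared norm at most $5/4$, which gives

$$\operatorname{dist}^2(\sigma,\mathcal L)=|\mathcal U|/4-O_P(1).$$

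Whatever $\theta$ is, the restriction to $\mathcal U$ of $f_{\hat\mu}$ plus any constant lies in $\mathcal L$. Each covariate $X=u$ has probability $(1-\eta)/M$. Therefore

$$\operatorname{Var}(f_{\hat\mu}-f_{\mu^*})^{1/2}\ge\sqrt{\frac{1-\eta}M}\,|b_\theta|\operatorname{dist}(\sigma,\mathcal L)-O(1/n)=\frac{|b_\theta|}2-o_P(1).$$

By Chebyshev's inequality, $P_\theta\in\mathcal P_n$ with probability tending to one. The bound therefore persists after conditioning on this event. Equations (2) and (9) now give (c). ∎

## B Proof of Theorem 4.1

The parameters satisfy

$$m\gamma\to\infty,\qquad\frac{m^2\gamma^2}a\sim\frac{m^2\eta^2}b\sim K,\qquad m^2\rho\gamma\eta\sim K^2\sqrt{\log n},\qquad\frac{m^2\eta^2}H\sim K^{-4}.\tag{10}$$

### B.1 Verification of Assumption 3.3

Part (i) holds by construction.

Under $P_\theta$ there are no conflicts. A repeated identifier or label has probability at most $4m^2/M+4m^2\eta^2/H\to0$. The number of witnesses is binomial with mean $2m\eta\to\infty$. This proves (ii).

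Given $N$ observations, let $\mathcal U$ contain the identifiers that were neither sampled nor adjacent to a sampled label. Identifiers and labels are drawn independently of $s$, and the data depend on $s$ only through its coordinates outside $\mathcal U$. The coordinates in $\mathcal U$ thus remain independent fair bits.

Applying (6) to uniform vectors shows that the graph has density at most $2\rho$. Hence

$$\mathbb E\Big[1-\frac{|\mathcal U|}M\Big]\le\frac NM+2N\eta\rho=\frac N{n^3}+\frac{2K^5N\sqrt{\log n}}{n^{3/2}}\to0.$$

This proves (iii).

### B.2 Verification of Assumption 3.1

Fix $P\in\mathcal M_n$ with $\Delta(P)>\gamma$. Every bound below is uniform in $P$.

**Step 1: Witness labels are spread out.** If the probability of being a witness is below $\eta/4$, Chebyshev's inequality bounds the probability of seeing at least $m\eta$ witnesses by $2/(m\eta)\to0$. Assume that it is at least $\eta/4$.

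Call a label $h$ *light* if $P(\text{witness with label }h)\le\eta/(256b)$. If the other labels have total mass at least $\eta/8$, Lemma E.2 and (10) show that some label repeats with probability tending to one.

We may therefore assume that witnesses with light labels, which we call *light witnesses*, have mass $\omega_1\ge\eta/8$. The conditional law $\nu'$ of their label satisfies $\max\nu'\le1/(32b)$.

**Step 2: Violations are spread out.** For $u\in[M]$ and $x\in\{0,1\}$, let

$$q(u,x)=P\{h\sim u,\ \ell(u)\ne x\mid\text{light witness}\}.$$

Then $q(u,0)+q(u,1)=\deg(u)$, where $\deg(u)=\sum_{h:\,h\sim u}\nu'_h$. Let $s^*(u)$ minimize $q(u,\cdot)$, so that

$$q(u,1-s^*(u))\ge\deg(u)/2.\tag{11}$$

Call an observation *deviant* if $S\ne s^*(U)$. A unit with $S(0)\ne S(1)$ is deviant in one of the two arms, so $P(\text{deviant})\ge p_*\gamma$.

Call $u$ *light* if $P(U=u,\text{ deviant})\le p_*\gamma/(64a)$. If deviants with other identifiers have mass at least $p_*\gamma/2$, Lemma E.2 and (10) show that some identifier repeats with probability tending to one.

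We may therefore assume that *light deviants* have mass $\omega_2\ge p_*\gamma/2$. The conditional law $\nu$ of their identifier satisfies $\max\nu\le1/(32a)$.

**Step 3: Removing large degrees.** By (6) and (11), an independently drawn light deviant and light witness conflict with probability at least $\frac12\sum_u\nu_u\deg(u)\ge\rho/4$.

Let $\mathcal A=\{u:\deg(u)>2\rho\}$. We have $|\mathcal A|<a$, since otherwise the uniform law on $\mathcal A$ and $\nu'$ would violate (6). Enlarge $\mathcal A$ to a set $\mathcal A'$ of size $a$. By (6),

$$\sum_{u\in\mathcal A}\nu_u\deg(u)\le\frac1{32a}\sum_{u\in\mathcal A'}\deg(u)\le\frac\rho{16}.$$

Symmetrically, the edges meeting $\mathcal B=\{h:\sum_{u:\,u\sim h}\nu_u>2\rho\}$ have $\nu\otimes\nu'$-mass at most $\rho/16$.

Let $I(o,o')$ indicate that $o$ is a light deviant with identifier outside $\mathcal A$, that $o'$ is a light witness with label outside $\mathcal B$, and that they conflict. For independent $O,O'\sim P$, we have shown that

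$$\iota:=\mathbb EI(O,O')\ge\frac{\rho\omega_1\omega_2}8,\qquad\sup_o\mathbb EI(o,O')\le2\rho\omega_1,\qquad\sup_{o'}\mathbb EI(O,o')\le2\rho\omega_2.$$

**Step 4: A conflict is observed.** Put $J=\sum_{i\le m<j\le2m}I(O_i,O_j)$, so that $\mathbb EJ=m^2\iota$. Terms with no common index are independent, which gives

$$\operatorname{Var}J\le m^2\iota\,(1+2m\rho\omega_1+2m\rho\omega_2).$$

By Chebyshev's inequality and (10),

$$P(\text{pass})\le P(J=0)\le\frac8{m^2\rho\omega_1\omega_2}+\frac{16}{m\omega_2}+\frac{16}{m\omega_1}\to0.$$

This proves Assumption 3.1, and Proposition 3.4 completes the proof. ∎

## C Proof of Theorem 4.2

### C.1 Imitating a small part of the sample

Let $P$ have a finitely supported prior $\pi$ on $\mathcal M_n$, and let all observations be independent draws given $P$. For a training sample $D$, let $Q_D(\cdot\mid x,w)$ be the conditional law of a new outcome given $D$ and $(X,T)=(x,w)$. Define it arbitrarily on null events. Let $R=R_{P,D}$ be the law that draws $(X,T)$ from $P$ and then draws $W$ from $Q_D(\cdot\mid X,T)$.

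**Lemma C.1.** *Let $N\ge3n$. There is $N'\le N$, depending only on $\pi,n,N$, with the following property. Let $D$ have size $N'$, let $\Sigma$ be any function of $(P,D)$ with at most $J$ values, and let $k\le n$. Then the laws of*

$$(D,\ \Sigma,\ n\text{ draws from }P,\ k\text{ draws from }P)\quad\text{and}\quad(D,\ \Sigma,\ n\text{ draws from }P,\ k\text{ draws from }R)$$

*have total variation distance at most*

$$\Big[\frac k2\Big(\frac{\log|\mathcal W|}{\lfloor N/3n\rfloor}+\frac{\log J}n\Big)\Big]^{1/2}.$$

*Proof.* Write $\operatorname{Ent}$ for Shannon entropy and $\operatorname{MI}$ for mutual information. Let $\mathcal E(j)$ be the entropy of a unit's outcome $W$ given its $(X,T)$ and $j$ other observations. This sequence is nonincreasing and lies in $[0,\log|\mathcal W|]$. By telescoping, some multiple $N'$ of $3n$ with $N'+3n\le N$ satisfies

$$\mathcal E(N')-\mathcal E(N'+3n)\le\frac{\log|\mathcal W|}{\lfloor N/3n\rfloor}.\tag{12}$$

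Let $O'_1,O'_2,\ldots$ and $(X,T,W)$ be further draws from $P$. They are exchangeable given $(D,\Sigma)$. Put $\mathcal E_\Sigma(j)=\operatorname{Ent}(W\mid X,T,D,\Sigma,O'_{1:j})$, which is also nonincreasing. Then

$$\mathcal E(N'+j)-\mathcal E_\Sigma(j)=\operatorname{MI}(W;\Sigma\mid X,T,D,O'_{1:j})\le\operatorname{MI}(O'_{j+1};\Sigma\mid D,O'_{1:j}).$$

By the chain rule, the right sides sum over $j$ to at most $\log J$. One of the terms with $2n\le j<3n$ is thus at most $(\log J)/n$. Monotonicity gives

$$\mathcal E_\Sigma(2n)\ge\mathcal E(N'+3n)-(\log J)/n.\tag{13}$$

Let $\mathcal G$ collect all variables in the statement except the last $k$ outcomes $W_{1:k}$. The two laws agree on $\mathcal G$. Under the second, these outcomes are conditionally independent with laws $Q_D(\cdot\mid X_i,T_i)$. The Kullback–Leibler divergence of the first law from the second is therefore

$$k\mathcal E(N')-\operatorname{Ent}(W_{1:k}\mid\mathcal G),$$

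with the entropy computed under the first law.

Expand this entropy by the chain rule, and condition each term on all $n+k-1\le2n$ other observations. This shows that it is at least $k\mathcal E_\Sigma(2n)$. Now apply (12), (13) and Pinsker's inequality. ∎

### C.2 Completion of the proof

There is a constant $C_0=C_0(p,B)$ that bounds (1) in absolute value whenever $r_w\in[0,B]$, $\zeta_w\in[1,B]$ and the predictions lie in $[0,B]\times[1,B]$. By (2), it suffices to prove the theorem with $V(P,\hat\mu)$ replaced by $\bar V=P\phi_{\hat\mu}^2\le C_0^2$.

**Step 1: Reduction to a prior.** For fixed $n$, the deterministic learners form a finite power of a compact rectangle, and $\mathcal M_n$ is a simplex. The risk $\mathbb E\{\bar V-v_n(P)\}_+$ is jointly continuous, because $v_n$ may be replaced by the continuous function $\min(v_n,C_0^2)$.

A zero-sum game with continuous payoff on compact metric spaces has a value and optimal mixed strategies (Glicksberg, 1952). By uniform continuity, a least favorable prior can be replaced by a finitely supported one at a cost of $1/n$. It thus suffices to find learners with vanishing Bayes risk for any sequence of finitely supported priors.

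Take $D$ from Lemma C.1, and let $\hat\mu_w(x)$ be the mean of $Q_D(\cdot\mid x,w)$. The loss is bounded, so we need only show that for each $\epsilon\in(0,C_0^2)$,

$$\Pr(E)\to0,\qquad\text{where }E=\{\bar V>v_n(P)+\epsilon\}.$$

By compactness, we can choose $t'>t$ and $c_0>0$ such that

$$\Phi\Big(\frac t{\sqrt{v-\epsilon/2}}-\frac{t'}{\sqrt v}-z_{1-\alpha}\Big)\ge\alpha+c_0\qquad\text{for all }v\in[\epsilon,C_0^2].\tag{14}$$

All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in $(P,D)$.

**Step 2: Side information.** Round $r_w,\zeta_w,\delta(P),\bar V$ down to multiples of $1/n$, and denote the results by $\tilde r_w,\tilde\zeta_w,\tilde\delta,\tilde V$. Let $\Sigma$ consist of these numbers and $\mathbf 1_E$. Then $\log J=O(\log n)$.

By the hypothesis on $N$, there is $K\to\infty$ with $K\le\log n$ such that the bound in Lemma C.1 tends to zero for $k=\lceil K^2\sqrt n\rceil$. Put $\lambda=K/\sqrt n$.

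Write $\phi=\phi_{\hat\mu}$, and let $\tilde\phi$ be the same function computed with $\tilde r_w,\tilde\zeta_w$. It is determined by $(D,\Sigma)$, and $\|\tilde\phi-\phi\|_\infty=O(1/n)$.

Consider the averages of $\tilde\phi$ and $\tilde\phi^2-\tilde V$ over the last $k$ draws in Lemma C.1. For draws from $P$, Chebyshev's inequality shows that both are at most $n^{-1/8}$ in absolute value with probability tending to one. By the lemma, the same holds for draws from $R$. Applying Chebyshev's inequality under $R$ then shows that

$$|R\tilde\phi|+|R\tilde\phi^2-\tilde V|\le4n^{-1/8}\tag{15}$$

with probability tending to one. Let $E'$ be the part of $E$ on which (15) holds.

**Step 3: Two indistinguishable perturbations.** Put $g=-t'\tilde\phi/(K\tilde V)$ on $E$, and $g=0$ otherwise. Since $\bar V>\epsilon$ on $E$, we have $|g|\le1/2$ for large $n$. For a law $\nu$ of $O$, let $\nu^g$ have density $(1+g)/(1+\nu g)$ with respect to $\nu$. Define

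$$P_{\rm tilt}=(1-\lambda)P+\lambda P^g,\qquad P_{\rm imit}=(1-\lambda)P+\lambda R^g.$$

From $n$ draws of $P$ and $k$ draws of $\nu$, we can simulate $n$ draws of $(1-\lambda)P+\lambda\nu^g$ as follows. Mark each of the first $n$ draws with probability $\lambda$. Accept each of the other draws with probability $(1+g)/2$, and substitute accepted draws for marked ones.

The simulation fails only if too few draws are accepted. This has probability $o(1)$, since the acceptance probability is at least $1/4$, $k\to\infty$ and $n\lambda=o(k)$.

The simulation uses only the draws and $(D,\Sigma)$. Let $\psi=\mathbf 1\{\underline\delta_n>\tilde\delta-t/\sqrt n\}$, evaluated on the simulated sample. Since $\mathbf 1_E$ and $\tilde\delta$ are part of $\Sigma$, Lemma C.1 gives

$$\mathbb E[\mathbf 1_E\,P_{\rm tilt}^n\psi]=\mathbb E[\mathbf 1_E\,P_{\rm imit}^n\psi]+o(1).\tag{16}$$

**Step 4: Honesty bounds the right side.** Let $\tilde\Gamma_w$ be $\Gamma_w$ with rounded coefficients. It is linear, and $\hat\mu_w$ is the conditional mean under $R$. Hence

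$$\mathbb E_R[\tilde\phi\mid X,T]=\tilde\Gamma_1(\hat\mu_1(X))-\tilde\Gamma_0(\hat\mu_0(X)),$$

which does not depend on $T$. Under $R^g$, and so under $P_{\rm imit}$, treatment is therefore Bernoulli$(p)$ and independent of $X$. Every such law arises from a member of $\mathcal M_n$, by taking the potential outcomes to be conditionally independent given $X$.

For any $P'\in\mathcal M_n$, with $\Gamma_w$ still defined by $P$,

$$r_w(P')-r_w(P)=\frac{\zeta_w(P)}{\zeta_w(P')}\,\mathbb E_{P'}\Gamma_w(W(w)).$$

For $P'=P_{\rm imit}$, the ratio is $1+O(\lambda)$ and the expectation is $\lambda\,\mathbb E_{R^g}\Gamma_w(W(w))$. The last term of (1) has mean zero under $R^g$. It follows that

$$\delta(P_{\rm imit})-\delta(P)=\lambda R^g\phi+O(\lambda^2).$$

On $E'$, (15) gives

$$R^g\phi=\frac{R\tilde\phi-t'R\tilde\phi^2/(K\tilde V)}{1+Rg}+O(1/n)=-\frac{t'}K+O(n^{-1/8}).$$

Thus $\sqrt n\{\delta(P_{\rm imit})-\delta(P)\}=-t'+o(1)$ on $E'$. For large $n$, this implies $\delta(P_{\rm imit})\le\tilde\delta-t/\sqrt n$. Honesty yields $P_{\rm imit}^n\psi\le\alpha+o(1)$ on $E'$. Since $\Pr(E\setminus E')\to0$, the right side of (16) is at most $\alpha\Pr(E)+o(1)$.

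**Step 5: Local normality bounds the left side.** On $E$, the density of $P_{\rm tilt}$ with respect to $P$ is $1+h/\sqrt n$, where

$$h=\frac{K(g-Pg)}{1+Pg}=-\frac{t'\phi}{\bar V}+O(1/n).$$

The function $h$ is bounded and centered, and $Ph^2=t'^2/\bar V+o(1)$.

On $E$ we also have $v_n(P)<\bar V-\epsilon$. Since $\tilde\delta\le\delta(P)$,

$$P^n\psi\ge\beta_n(P)=F(v_n(P))\ge F(\bar V-\epsilon/2).$$

Lemma E.3 and (14) give $P_{\rm tilt}^n\psi\ge\alpha+c_0-o(1)$ on $E$. Substituting both bounds into (16) yields $c_0\Pr(E)\le o(1)$. ∎

## D Proof of Theorem 5.1

Fix $P\in\mathcal M_n$ and a pair $(i,j)$, and condition on both units' covariates and potential outcomes. Let $x_w$ be the value of $\mathrm{row}_i(U_j)$ when $T_i=w$. Let $y_{w'}$ be the value of $\mathrm{col}_j(U_i)$ when $T_j=w'$. The four possible versions of (7) are

$$x_w\oplus y_{w'}=w'S_i(w),\qquad w,w'\in\{0,1\}.$$

Adding them modulo 2 gives $0=S_i(0)\oplus S_i(1)$. If $S_i(0)\ne S_i(1)$, at least one of the four assignments therefore fails the check, and that assignment has probability at least $p_*^2$. The pairs are independent, which gives the stated bound. Since $n_0\gamma\to\infty$, Assumption 3.1 follows.

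Assumption 3.3(i) holds with $\eta=0$. Under $P_\theta$, the left side of (7) equals $G(U_i,U_j)\oplus G(U_i,U_j)\oplus T_js_{U_i}=T_jS_i$. The audit always passes, so (ii) holds.

For (iii), the $N$ training identifiers are distinct except with probability at most $N^2/M=n^{-2}$. In that case let $\mathcal U$ be the set of unsampled identifiers, and otherwise let it be empty. Then $|\mathcal U|/M\to1$ in probability.

Condition on distinct identifiers and on the assignments. For $u\in\mathcal U$, the data involve $s_u$ only through the bits $G(u,U_j)\oplus T_js_u$, $j\le N$. The entries $G(u,U_j)$ are independent fair bits that appear nowhere else in the data. Hence $(s_u)_{u\in\mathcal U}$ remains uniform given the data. Proposition 3.4 completes the proof. ∎

## E Technical lemmas

**Lemma E.1.** *With the parameters of Section 4.1, a graph satisfying (6) exists for all large $n$.*

*Proof.* Include each edge independently with probability $\rho$. For fixed sets of sizes $a$ and $b$, Chernoff's bounds show that the edge count lies in $[\rho ab/2,\,2\rho ab]$ except with probability $2\exp(-\rho ab/8)\le2\exp(-Kb/8)$.

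For large $n$, the logarithm of the number of pairs of such sets is at most

$$a\log M+b\{1+\log(H/b)\}\le b(6+5\log K).$$

Since $K\to\infty$, a union bound gives a graph that works for all pairs. Every probability vector with entries at most $1/a$ is a convex combination of uniform laws on sets of size $a$, and likewise for $b$. Bilinearity gives (6). ∎

**Lemma E.2.** *Suppose each draw has at most one label, and the labels of probability greater than $\tau$ have total probability at least $\omega$. Then $2m$ independent draws have no repeated label with probability at most $4/(m\omega)+\exp(-m^2\omega\tau/2)$.*

*Proof.* By Chebyshev's inequality, at least $m\omega/2$ of the first $m$ draws have such labels, except with probability $4/(m\omega)$. If these labels are distinct, their total mass is at least $m\omega\tau/2$. The other $m$ draws all miss them with probability at most $\exp(-m^2\omega\tau/2)$. ∎

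**Lemma E.3.** *Fix $C>1$. Suppose $Ph=0$, $|h|\le C$, $\sigma^2=Ph^2\ge1/C$ and $|x|\le C$. Let $P_h$ have density $1+h/\sqrt n$ with respect to $P$. If a test $\psi$ satisfies $P^n\psi\ge\Phi(x)$, then $P_h^n\psi\ge\Phi(x-\sigma)-o(1)$, uniformly in $(P,h,x,\psi)$.*

*Proof.* It suffices to consider sequences along which $x$ and $\sigma$ converge, and we use the same letters for the limits. The likelihood ratio $L$ satisfies

$$\log L=\frac1{\sqrt n}\sum_ih(O_i)-\frac1{2n}\sum_ih(O_i)^2+O(n^{-1/2}).$$

Under $P^n$, this converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$.

Put $\kappa=\exp(\sigma x-\sigma^2/2)$. Since $0\le\psi\le1$,

$$P_h^n\psi=P^n(L\psi)\ge\kappa P^n\psi-P^n(\kappa-L)_+.$$

The function $(\kappa-L)_+$ is bounded and continuous in $L\ge0$, so its expectation converges to $\kappa\Phi(x)-\Phi(x-\sigma)$. The claim follows. ∎
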